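# Replica symmetry breaks inside the satisfiable phase of random (2+p)-SAT for every p > 0

Claude

*Autonomous unpublished manuscript*

**Abstract.** In random (2+p)-SAT a fraction $p$ of the clauses have three literals and the others have two. For $p\le 2/5$ the satisfiability threshold is that of the 2-clauses alone, $\alpha_c=1/(1-p)$. Biroli, Monasson and Weigt predicted that for $p<2/5$ the whole satisfiable phase is replica symmetric, as in 2-SAT. We disprove this. For every $p\in(0,1]$ there is an interval of densities just below $\alpha_c$ on which the ground state entropy, defined as a zero temperature limit, is strictly below its replica symmetric value. On this interval, at all sufficiently low positive temperatures, the distance between two equilibrium assignments does not concentrate. For small $p$ we also find the scale of the new phase. The replica symmetric entropy is exact for $1-\alpha/\alpha_c\ge e^{-a_1/\sqrt p}$ and wrong for $0<1-\alpha/\alpha_c\le e^{-a_2/\sqrt p}$, with absolute constants $a_1,a_2>0$.

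## I. Introduction

A random Boolean formula stops being satisfiable when the number of clauses per variable crosses a threshold. Statistical mechanics suggests that the set of solutions may reorganize before that point, through a breaking of replica symmetry. The (2+p)-SAT model [2] interpolates between 2-SAT and 3-SAT, and so is a natural place to ask when this happens.

The model has $N$ variables. A $k$-clause is the OR of $k$ independent uniform literals. The numbers of 2-clauses and 3-clauses are Poisson, with means $(1-p)\alpha N$ and $p\alpha N$. Let $H(\sigma)$ count the clauses violated by the assignment $\sigma$. The free entropy, ground state entropy and ground state energy are
$$f(\alpha,\beta)=\lim_N\frac1N\,\mathbb E\log\sum_\sigma e^{-\beta H(\sigma)},\qquad s(\alpha)=\lim_{\beta\to\infty}f(\alpha,\beta),\qquad e(\alpha)=\lim_N\frac{\mathbb E\min H}{N}.\tag1$$
We also write $f(\alpha,\infty)$ for $s(\alpha)$. Fixing the number of clauses, or forbidding repeated variables, does not change these limits. Both $\min H$ and the logarithm in (1) have variance $O(N)$. In particular the number of solutions is at most $e^{N(s+o(1))}$ with high probability.

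Put $\alpha_c=\sup\{\alpha\le 1/(1-p):e(\alpha)=0\}$. Comparison with 2-SAT [3] and the first moment bound give $1\le\alpha_c<\infty$. Appendix D shows that $\alpha_c$ is the satisfiability threshold. Achlioptas, Kirousis, Kranakis and Krizanc [4] proved that $\alpha_c=1/(1-p)$ for $p\le2/5$, by analysing the unit clause algorithm.

The replica symmetric (RS) theory [5] predicts values $f_{rs}$ and $s_{rs}$, recalled in Section II. Using a variational ansatz, Biroli, Monasson and Weigt [1] found that this theory fails for 3-SAT from some $\alpha_s<\alpha_c$ on. They conjectured that such a failure is tied to a discontinuous SAT-UNSAT transition, and concluded that $\alpha_s=\alpha_c$ for $p<2/5$.

Later work refined this picture [7] and supported it at both extremes. For 2-SAT the RS formula gives the number of solutions, to exponential order, at every $\alpha<1$ [6]. For large $k$, replica symmetry breaks inside the satisfiable phase of $k$-SAT, at low temperature [8] and at zero temperature [9].

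We show that $p=0$ is the only member of the family without such a phase.

**Theorem 1.** *Let $0<p\le1$. There are $\alpha_s<\alpha_c$ and $\beta_0<\infty$ such that the following hold for $\alpha_s<\alpha<\alpha_c$.*

*(a) $s(\alpha)<s_{rs}(\alpha)$. Thus, with high probability, the formula is satisfiable and the RS theory overestimates its number of solutions by an exponential factor.*

*(b) If $\beta_0\le\beta<\infty$, then $f(\alpha,\beta)<f_{rs}(\alpha,\beta)$. Moreover, let $V_N$ be the variance of the normalized Hamming distance between two independent Gibbs samples, averaged over the formula. Then $\liminf_N N^{-1}\sum_{n\le N}V_n>0$.*

For small $p$ the new phase is very narrow, which may explain why the numerical study in [1] did not see it.

**Theorem 2.** *There are constants $a_1,a_2,p_1>0$ such that, for $0<p<p_1$ and $\varepsilon=1-(1-p)\alpha$,*
$$s(\alpha)=s_{rs}(\alpha)\ \text{ if }\ \varepsilon\ge e^{-a_1/\sqrt p},\qquad s(\alpha)<s_{rs}(\alpha)\ \text{ if }\ 0<\varepsilon\le e^{-a_2/\sqrt p}.$$

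The mechanism is as follows. When the 2-clauses are nearly critical, the effective fields have a tail of order $1/x$ up to $x\approx1/\varepsilon$. A perturbation carried by a large field moves along implication chains like a Cauchy random walk. The 3-clauses make it branch at a rate of order $p/|x|$. The walk is marginally recurrent, so branching wins once $p\log^2(1/\varepsilon)$ is large.

Section II derives a stability inequality that every exact RS solution must satisfy. It combines the interpolation bounds of [10] with Toninelli's approach to the de Almeida–Thouless line [12], and the result resembles a fractional Hardy inequality [13]. Section III proves Theorem 2, using the extremal boundary conditions of [6] for the RS side. Section IV proves Theorem 1, and Section V lists what remains open. Technical estimates are in the appendices.

## II. Variational bounds and stability

### A. The replica symmetric functional

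Write
$$\alpha_2=c=(1-p)\alpha,\qquad \alpha_3=p\alpha,\qquad r=\tfrac32\alpha_3,\qquad \varepsilon=1-c,\qquad z=1-e^{-\beta}.$$
The field $h$ of a literal is the log-odds that it is false. It is therefore false with probability $\eta(h)=1/(1+e^{-h})$. Let
$$u(h_1,\dots,h_k)=-\log\Big(1-z\prod_j\eta(h_j)\Big).\tag2$$
With $x=\min_jh_j$ we have
$$\min(x,\beta)-\log(k+1)\le u\le x_++e^{-|x|}.\tag3$$

Given a law $\pi$, let $U_k$ be (2) evaluated on $k$ independent fields of law $\pi$. Let $X,X'$ be independent compound Poisson variables with Lévy measure $c\,\mathrm{law}(U_1)+r\,\mathrm{law}(U_2)$. The fields entering them are called inputs. Define
$$P(\pi)=\mathbb E\log(e^{-X}+e^{-X'})+\sum_{k=2,3}(k-1)\alpha_k\,\mathbb EU_k.\tag4$$
We call the two parts the site term and the clause terms. Let $f_{rs}(\alpha,\beta)$ be the infimum of $P$ over laws with finite mean, and put $s_{rs}(\alpha)=f_{rs}(\alpha,\infty)$. The RS equation is
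$$h\overset d=X-X'.\tag5$$
Its solutions are symmetric. Throughout, we write
$$F(x)=\mathbb P(h>x),\qquad \varphi(\xi)=\mathbb E(1-\cos\xi h),\qquad h_*=\min(h_1,h_2)_+ .$$

We shall often use the Mecke formula, which computes a sum over the points of a Poisson process by adding one point. Adding to $X$ a clause with inputs $h_1,\dots,h_{k-1}$ changes $\log(e^{-X}+e^{-X'})$ by $-u(X'-X,h_1,\dots,h_{k-1})$. Hence, at a solution of (5), the derivatives with $\pi$ held fixed are
$$\partial_\alpha P=-(1-p)\mathbb EU_2-p\,\mathbb EU_3,\qquad \partial_\beta P=-\sum_k\alpha_k\,\mathbb E\,\partial_\beta U_k.\tag6$$

### B. Interpolation

The following bounds are standard [10,11]. Appendix A proves them in the form we need.

**Lemma 3.** *Let $\beta<\infty$ and let $\alpha_2,\alpha_3\ge0$ be arbitrary. The limits (1) exist, and the following hold.*

*(a) Give each input an independent copy of a random law, and let $\mathbb E'$ average over fields drawn from these laws. For $0<m<1$,*
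$$f\le\frac1m\mathbb E\log\mathbb E'(e^{-X}+e^{-X'})^m-\sum_k\frac{(k-1)\alpha_k}m\,\mathbb E\log\mathbb E'e^{-mU_k}.\tag7$$
*In particular $f\le P(\pi)$ for every $\pi$.*

*(b) Fix a law $\pi$ and a set $\mathcal R$ of $\rho N$ variables. Let $G(\sigma)$ be determined by the clauses that meet $\mathcal R$. Replace the $k$-clauses avoiding $\mathcal R$ by a Poisson number, of mean $k\alpha_k(1-\rho)^kN$, of factors $\exp(-U_{k-1}\mathbf 1\{\ell\text{ false}\})$ on uniform literals $\ell$ outside $\mathcal R$. Then $\mathbb E\log\sum e^{G-\beta H}$ is at most its value after this replacement, plus $N\sum_k(k-1)\alpha_k(1-\rho)^k\mathbb EU_k$.*

For fields with finite mean, (7) extends to $\beta=\infty$ by dominated convergence.

### C. The optimal field distribution

**Lemma 4.** *Let $0<\alpha<\alpha_c$ and $\beta\le\infty$. The infimum $f_{rs}$ is attained at a solution of (5) with finite variance. Also $f_{rs}(\alpha,\beta)\to s_{rs}(\alpha)$ as $\beta\to\infty$.*

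*Proof.* For finite $\beta$, $P$ is continuous on the compact set of laws on $[-\infty,\infty]$. Let $\pi$ be a minimizer and $\hat\pi$ the law of $X-X'$. Let $y_n,\hat y_n$ be the $n$-th moments of $\eta(h)$ under these laws. The derivative of $P$ in the direction $\hat\pi-\pi$ is
$$-\sum_n\frac{z^n}n(\hat y_n-y_n)^2(2\alpha_2+6\alpha_3y_n).$$
The last factor is positive unless $c=0$ and $\pi=\delta_{-\infty}$. That case is excluded because, for $c=0$, Jensen's inequality gives $P(\delta_h)\le\log2-rz\eta(h)^2+O(\eta(h)^3)$, while $P(\delta_{-\infty})=\log 2$. So $\hat\pi=\pi$, and $\pi$ has all moments.

For any solution of (5) with finite variance, $\mathbb Eh^2=2c\,\mathbb EU_1^2+2r\,\mathbb EU_2^2$. By (3), for every $M>0$,
$$\varepsilon\,\mathbb Eh^2\le C+2r\,\mathbb Eh_*^2\le C+2rM^2+rF(M)\,\mathbb Eh^2.\tag8$$
So a tight family of such solutions, with $\varepsilon$ bounded below, has bounded variances. Along such a family $P$ passes to weak limits.

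It remains to prove that the minimizers are tight as $\beta\to\infty$. Choose $q<1$ with $\alpha/q^2<\alpha_c$. At densities $(\alpha_2/q,\alpha_3/q^2)$ we have $f\ge0$. Apply Lemma 3 there to the law $q\pi+(1-q)\delta_{-\infty}$. Its site term equals that of (4), and its clause terms are those of (4) multiplied by $q$. Hence
$$2(1-q)\alpha_3\,\mathbb EU_3\le P(\pi)\le\log2.$$
By (3) this gives tightness. For any fixed law with finite mean, $P$ converges as $\beta\to\infty$. So every limit point of the minimizers is a minimizer at $\beta=\infty$. ∎

### D. Stability against one step of replica symmetry breaking

Seen as a function of one input $h$, a clause contributes
$$u(h;b)=-\log(1-\eta(h)\eta(b)).$$
Here $\eta(b)=z$ for a 2-clause, and $\eta(b)=z\eta(h')$ with $h'\sim\pi$ for a 3-clause. Let $\Lambda$ be $c$ times the first law of $b$ plus $2r$ times the second. Put $w(x)=\Lambda(b>|x|)$. At $\beta=\infty$,
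$$w(x)=c+2rF(|x|).$$
Let $\kappa=\eta'$, and let $K=6\kappa^2$, which is a probability density. Brackets $\langle\cdot,\cdot\rangle$ denote the scalar product of $L^2(\mathbb R)$.

**Lemma 5.** *Let $r>0$ and $\beta\le\infty$. Suppose that $\pi$ solves (5), has finite mean, and satisfies $f=P(\pi)$. For every bounded even $v\ge0$ of compact support, $Q=wv$ satisfies*
$$\langle Q,K*\pi*Q\rangle\le\int wv^2+C\|v\|_\infty\int\Lambda(db)\int_0^\infty\big(e^{-x}+e^{-|x-b|}\big)v(x)\,dx.\tag9$$
*The constant depends only on upper bounds for $c$ and $r$. In particular the last term is $O(\|v\|_\infty^2)$.*

*Proof.* Fix a continuous $g:\mathbb R\to[0,1]$ of compact support. Draw the inputs from $\pi$ and mark each with probability $tg(h)$. For a marked input replace $\eta(h)$ by $\eta(h)+\delta\kappa(h)\zeta$, where $\zeta$ is a uniform sign averaged by $\mathbb E'$.

Each mark changes the logarithm of $e^{-X}+e^{-X'}$, or of $e^{-U_k}$, by a bounded amount. So the right side of (7) expands in powers of $t$, with remainder $O(t^3)$ after the quadratic term. The constant term is $P(\pi)=f$.

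The linear term vanishes. Indeed, by (5), a marked input of a $k$-clause at the site has the same effect in law as a marked input of $e^{-U_k}$. The two occur with weights $k(k-1)\alpha_k$ and $-k(k-1)\alpha_k$.

For the quadratic term, let $Z$ be $e^{-X}+e^{-X'}$ or $e^{-U_k}$. It is affine in each $\eta(h_i)$. Marking inputs 1 and 2 multiplies it by
$$1+a_1\zeta_1+a_2\zeta_2+(a_1a_2+d)\zeta_1\zeta_2,\qquad a_i=\delta\,\partial_i\log Z,\quad d=\delta^2\,\partial_1\partial_2\log Z.$$
After subtracting the two single effects, $m^{-1}\log\mathbb E'Z^m$ changes by
$$(1-m)^2a_1a_2d-\tfrac12(1-m)d^2+O(\delta^5).$$
The total coefficient of $t^2$ must be nonnegative. Divide it by $\delta^4(1-m)$, let $\delta\to0$, and then let $m\to1$. We find that the mean sum of $g(h_1)g(h_2)(\partial_1\partial_2\log Z)^2$ over pairs of inputs is no larger for the site term than for the clause terms.

Pairs inside one 3-clause have weight $3\alpha_3$ at the site and $6\alpha_3$ in the clause terms. The difference is $2r$. For inputs of different clauses at the site, $\partial_1\partial_2\log Z=\pm u_1'u_2'\,\kappa(X-X')$, where $u_i=u(h_i;b_i)$ and the prime is $\partial/\partial h_i$. Put
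$$\mu=g\pi,\qquad J(x)=\mathbb E\,\kappa(h+x)^2,\qquad \chi=\big|\partial_1\partial_2\log(1-\eta(h_1)\eta(h_2)\eta(b))\big|.$$
We have shown that
$$\frac12\sum_{\pm,\pm}\int (u_1'u_2')^2J(\pm u_1\pm u_2)\prod_{i=1,2}\Lambda(db_i)\mu(dh_i)\le\int\chi^2\,\Lambda(db)\,\mu(dh_1)\mu(dh_2).\tag{10}$$

The support of $\pi$ contains the group generated by the support of $U_2$. It is therefore unbounded below, so $U_2$ takes arbitrarily small positive values, and $\pi$ has full support. By homogeneity and weak approximation, (10) holds for every finite measure $\mu\ge0$ of compact support. Take $\mu(dh)=v(h)\mathbf 1_{h>0}\,dh$. The kernel estimates of Appendix B then give (9). ∎

## III. The satisfiable phase at small p

In this section $\lesssim$ hides absolute constants.

### A. Scaling of the effective fields

For $0<\theta<2$ write $|x|^\theta=k_\theta\int_0^\infty(1-\cos\xi x)\,\xi^{-1-\theta}d\xi$. The next bound holds for every $p$.

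**Lemma 6.** *Let $c\le1$, $\beta\le\infty$ and $1\le\theta<2$. Every solution of (5) with finite variance satisfies*
$$(2-2^{\theta-1}-r)\,\mathbb Eh_*^\theta+\frac{k_\theta}6\int_0^\infty\varphi^3\,\xi^{-1-\theta}d\xi\lesssim1+r.\tag{11}$$

*Proof.* By (5),
$$\varphi+\tfrac12\varphi^2+\tfrac13\varphi^3\le-\log(1-\varphi)=2c\,\mathbb E(1-\cos\xi U_1)+2r\,\mathbb E(1-\cos\xi U_2).$$
Integrate against $k_\theta\xi^{-1-\theta}$. By (3), the right side gives at most $\mathbb E|h|^\theta+2r\,\mathbb Eh_*^\theta+C(1+r)$. The term $\varphi$ gives $\mathbb E|h|^\theta$. The function $\varphi^2$ gives the mean of
$$a^\theta+b^\theta-\tfrac12(a+b)^\theta-\tfrac12(b-a)^\theta,$$
where $a\le b$ are $|h_1|,|h_2|$ in increasing order. This expression is nondecreasing in $b$, because $x^{\theta-1}$ is concave. So it is at least $(2-2^{\theta-1})a^\theta$. Finally, $\mathbb Ea^\theta=4\,\mathbb Eh_*^\theta$. ∎

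Now let $\beta=\infty$. For any law of $h$, put
$$S(\xi)=\mathbb E[\cos\xi h_+-\cos\xi u(h)]=\tfrac12\xi^2\,\mathbb E[u(h)^2-h_+^2]+O(\xi^4).\tag{12}$$
The functions $u(h)^2-h_+^2$ and $u(h)^4-h_+^4$ are positive and bounded. So the error is uniform and $|S|\lesssim\xi^2$. Over any tight family of laws, $S/\xi^2$ is bounded below on some interval $0<\xi\le\xi_0$. Equation (5) becomes
$$-\log(1-\varphi)-c\varphi=2cS+2r\,\mathbb E(1-\cos\xi U_2).\tag{13}$$

For the rest of this section take $p\le1/16$ and $\alpha<\alpha_c=1/(1-p)$, so that $r\le2p$. Use (11) with $\theta=2-\sqrt p$. Since $2-2^{\theta-1}\ge2-\theta$, we get $\mathbb Eh_*^\theta\lesssim p^{-1/2}$. Then (13) gives, for the minimizer of Lemma 4,
$$\varepsilon\varphi+\tfrac12\varphi^2\lesssim\xi^2+\sqrt p\,\xi^{2-\sqrt p}.\tag{14}$$
We also recall the standard inequality
$$F(x)\le x\int_0^{2/x}\varphi(\xi)\,d\xi.\tag{15}$$
It shows that these laws are tight, uniformly in $p$ and $\alpha$.

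### B. Instability close to the threshold

Let $A$ and $B$ be large constants, to be chosen. Put $L=e^{A/\sqrt p}$ and suppose that $\varepsilon\le L^{-B-2}$. Once $p$ is small in terms of $A$ and $B$, (14) gives
$$\varphi(\xi)\lesssim|\xi|+L^{-B-2}.$$
By (15), $F(x)\lesssim1/x$ for $x\le L^{B+2}$.

In the other direction, (12) and (13) give $\varepsilon\varphi+\varphi^2\gtrsim\xi^2$ for $\xi\le\xi_0$. Hence $\varphi\gtrsim\xi$ on $[\varepsilon,\xi_0]$. For $1/\xi_0\le R\le1/\varepsilon$ it follows that
$$\int_0^RF\ge\frac R2\,\mathbb E(1-e^{-|h|/R})=\frac1\pi\int_0^\infty\frac{\varphi(\xi)\,d\xi}{R^{-2}+\xi^2}\gtrsim\log(\xi_0R).$$
We can therefore fix an absolute $B$ such that $\int_{L^2}^{L^B}F\ge\log L$.

Take $Q(x)=q(\log|x|/\log L)$. Here $q$ equals 1 on $[2,B]$, vanishes outside $[1,B+1]$, and is linear in between. In the variables $\log|x|,\log|y|$, the measure $dx\,dy/(x-y)^2$ on a half-line has kernel $1/(4\sinh^2(t/2))$, where $t$ is their difference. Hence
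$$\int|\xi||\hat Q|^2\lesssim\iint\frac{(Q(x)-Q(y))^2}{(x-y)^2}\,dx\,dy\lesssim\frac1{\log L}.$$
Also $\|Q\|_2^2\le2L^{B+1}$. By Plancherel's identity and the upper bound on $\varphi$,
$$\|Q\|_2^2-\langle Q,K*\pi*Q\rangle\lesssim\frac1{\log L}.$$
On the other hand $w=1-\varepsilon+2rF$ lies in $[1/2,2]$, so
$$\int Q^2(1-1/w)\ge2r\log L-\frac4L.$$

Suppose that $s=s_{rs}$, and apply (9) with $v=Q/w$. Since $v$ vanishes on $[0,L]$ and $b=\infty$ for 2-clauses, the error term is $O(e^{-L}+r)$. We obtain $r\log L\lesssim1/\log L+r$. As $p\le r\le2p$, this reads $A\lesssim1/A+\sqrt p$, which is false for large $A$. This proves the second half of Theorem 2, with $a_2=A(B+2)$.

### C. Exactness of replica symmetry farther from the threshold

Put $\lambda=\log(e/\varepsilon)$. We show that $s=s_{rs}$ when $p\lambda^2$ is below a small absolute constant.

*Extremal fields.* Fix a finite $\beta$. For a law $\pi^+$, let $\pi^-$ be its reflection, and let $X^\pm$ be independent variables built from $\pi^\pm$. Iterate $\pi^+\mapsto\mathrm{law}(X^+-X^-)$, starting from $\delta_{+\infty}$. The iterates decrease stochastically to a fixed point, again denoted $\pi^+$. Every solution of (5) lies stochastically between $\pi^-$ and $\pi^+$.

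The depth-$n$ neighbourhoods of a few random literals are asymptotically independent Galton–Watson trees. Conditioned on any assignment at depth $n$, the field of each literal lies between two bounds, whose laws are the $n$-th iterate and its reflection. So the mean cost of adding a clause lies asymptotically between $C^-$ and $C^+$, where
$$C^\pm=(1-p)\,\mathbb E^\pm U_2+p\,\mathbb E^\pm U_3.$$
The function $f_{rs}$ is Lipschitz in $\alpha$, and it is touched from above by $P$ at each minimizer. By (6), $-\partial_\alpha f_{rs}$ lies between the same bounds almost everywhere. Hence
$$0\le f_{rs}-f\le\int_0^\alpha(C^+-C^-)\,d\alpha'.\tag{16}$$

*A priori bounds.* Let $Y=h_+$ under $\pi^+$, and put $l(t)=\mathbb E(1-e^{-tY})$. Since $Y$ is stochastically smaller than $X^+$,
$$l+\tfrac12l^2\le\mathbb E^+(1-e^{-tU_1})+r\,\mathbb E^+(1-e^{-tU_2}).$$
Integrate against $t^{-3/2}$, and use $\sqrt a+\sqrt b-\sqrt{a+b}\ge(2-\sqrt2)\sqrt{\min(a,b)}$. This gives $(1-2^{-1/2}-r)\,\mathbb E^+\sqrt{h_*}\lesssim1$. Therefore
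$$F^-(x)\le F^+(x)\lesssim x^{-1/4}.$$
Next, $\varepsilon\,\mathbb EY\le C+rM+rF^+(M)\,\mathbb EY$ for every $M$, so $\mathbb EY\lesssim\varepsilon^{-5}$. The argument of (8) then bounds $\mathbb EY^2$ uniformly in $\beta$.

We may thus let $\beta\to\infty$ in (16), and it suffices to show that $\pi^+=\pi^-$ for every limit point. Lowering $\alpha$ only lowers $\lambda$, so the argument below covers all $\alpha'\le\alpha$.

Such a $\pi^-$ is dominated by a limit of RS minimizers, which obeys (14). For that law, $\varphi\lesssim\xi$ on $[\varepsilon^2,1]$ and $\varphi\lesssim\xi^{2-\sqrt p}/\varepsilon$ on $[0,\varepsilon^2]$. Integrating against $\xi^{-2}$ gives
$$\mathbb E^-h_+\lesssim\lambda.$$

*The gap between the extremal laws.* The function $D=F^+-F^-$ is nonnegative and, almost everywhere, even. It satisfies $\mathbb E^+\psi-\mathbb E^-\psi=\int\psi'D$ for Lipschitz $\psi$. Put
$$A_0=\int e^{-|x|/2}D,\qquad A_1=\mathbb E^+U_2-\mathbb E^-U_2,\qquad a=rA_1\lesssim\varepsilon^{-5}.$$
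The fixed point equation gives $\mathbb E^+e^{i\xi h}=qe^{i\vartheta}$, where
$$\vartheta=(\mathbb E^+-\mathbb E^-)[c\sin\xi U_1+r\sin\xi U_2],\qquad -\log q\ge c\,(\mathbb E^++\mathbb E^-)(1-\cos\xi U_1).$$
Let $y=q|\sin\vartheta|=\xi|\hat D(\xi)|/2$. Restrict to $0<\xi\le\xi_0$, with $\xi_0\le1$ so small that $q\ge1/2$.

For $x\ge0$,
$$\eta(x)\cos\xi u(x)+\eta(-x)\cos\xi u(-x)=\cos\xi x+O(\xi^2e^{-x/2}).$$
Hence $(\mathbb E^+-\mathbb E^-)\sin\xi U_1=q\sin\vartheta+O(\xi^3A_0)$. By a monotone coupling, the 3-clause part of $\vartheta$ is at most $\xi a$ in modulus. Thus
$$y(1-cq)\le|\vartheta-cq\sin\vartheta|\lesssim\xi(a+\xi^2A_0).$$

By (12), $-\log q-c(1-q\cos\vartheta)\gtrsim c\,\xi^2$. It follows that $\varepsilon(1-q)+(1-q)^2\gtrsim c(y^2+\xi^2)$. Since $1-cq\ge\max(\varepsilon,1-q)$, we get $1-cq\gtrsim\varepsilon+y+\xi$. (For $c\le1/2$ this is trivial.) Combining the two estimates,
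$$|\hat D|\lesssim\frac a{\varepsilon+\xi}+\xi A_0,\qquad|\hat D|^2\lesssim\frac a\xi+\xi A_0.\tag{17}$$

Choose an integrable $\Gamma(x)\gtrsim(1+x^2)^{-1}$ whose Fourier transform is supported in $[-1,1]$. A sum of two shifted Fejér kernels will do. Majorizing by dilates of $\Gamma$, we find for every interval $I$ of length $R\ge1/\xi_0$ that
$$\int_ID\lesssim R\int_0^{1/R}|\hat D|\lesssim Ra\lambda+A_0/R.$$
But $A_0\lesssim\sup_I\int_ID$. Taking $R$ to be a large absolute constant gives
$$A_0\lesssim a\lambda,\qquad\sup_x\int_x^{x+1}D\lesssim a\lambda.\tag{18}$$

*Closing the estimate.* We have $u'(x;b)\le\min(\eta(x),e^{b-x})$; see Appendix B. Let $k(x)=e^{-x}\mathbf 1_{x>0}$. Then $\mathbb E^+\min(1,e^{h-x})=(k*F^+)(x)$, and $F^+=F^-+D$. Changing the two inputs of $U_2$ one at a time gives
$$A_1\le2A_0+2\int_0^\infty D\,(k*F^-)+2\langle D,k*D\rangle.$$
The function $k*F^-$ is decreasing, and its integral over $(0,\infty)$ is at most $1+\mathbb E^-h_+\lesssim\lambda$. By (18), the middle term is $O(a\lambda^2)$.

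For the last term, majorize $k$ by a multiple of $\Gamma(\xi_0x)$. By (17),
$$\langle D,k*D\rangle\lesssim\int_0^{\xi_0}|\hat D|^2\lesssim A_0+\int_0^1\min\Big(\frac{a^2}{\varepsilon^2},\frac a\xi\Big)d\xi\lesssim a\lambda.$$
Altogether $A_1\lesssim p\lambda^2A_1$. For small $p\lambda^2$ this forces $A_1=0$. Since $U_2$ is strictly increasing in its inputs, $\pi^+=\pi^-$. This completes the proof of Theorem 2. ∎

## IV. The approach to the SAT-UNSAT transition

Fix $p\in(0,1]$, and suppose that the strict inequalities of Theorem 1 fail for every choice of $\alpha_s$ and $\beta_0$. Then there are $\alpha_i\uparrow\alpha_c$ and $\beta_i\to\infty$, with $\beta_i=\infty$ allowed, at which $f=f_{rs}$. The minimizers $\pi_i$ of Lemma 4 obey (9). From now on $c$ and $r$ denote the values at $\alpha_c$.

### A. The fields cannot diverge

We claim that the laws $\pi_i$ are tight. Otherwise, for every small enough $\gamma_1>0$, the scale $L_i=\sup\{x:F_i(x)>\gamma_1\}$ diverges along a subsequence. Let $\pi$ be a limit law of $h/L_i$ on $[-\infty,\infty]$. Then $\pi[1,\infty]\ge\gamma_1$, and $\gamma=\pi\{+\infty\}\le\gamma_1$.

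First, $\beta_i/L_i\to\infty$. For finite $\beta_i$, note that $f$ is convex in $\beta$ and lies in $[0,\log2]$. It is touched from above by $P(\pi_i)$, so $-\partial_\beta P\le(\log2)/\beta_i$. Since $\partial_\beta U_3\ge1/32$ when all three inputs exceed $\beta$, (6) gives $F_i(\beta_i)\to0$. In particular $L_i\le\beta_i$ eventually.

By (3), $U_2\ge L_i-\log3$ with probability at least $\gamma_1^2$. For each $n$, with probability bounded below, $X$ contains $n+1$ such terms and $X'=0$. So $F_i(nL_i)$ is bounded below, and $\beta_i>nL_i$ eventually. By (3) again, $U_k/L_i$ converges in law to $\min(h_1,\dots,h_k)_+$.

Next apply (9) to $v(x/L_i)$ and divide by $L_i$. With $w(x)=c+2rF(|x|)$, the limit is
$$\langle wv,\pi*(wv)\rangle\le\int wv^2,\tag{19}$$
where mass at infinity does not enter the convolution.

We now check that $\gamma=0$ if $\gamma_1$ was chosen small enough. An infinite field requires an infinite term in $X$ or $X'$, so
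$$-\log(1-2\gamma)\le2(c\gamma+r\gamma^2).$$
If $c<1$, or if $c=1$ and $r\le1$, this has no small positive solution. If $c=1$ and $r>1$, take $wv=\mathbf 1_{[-R,R]}$ in (19) and let $R\to\infty$. We get $(1-2\gamma)(1+2r\gamma)\le1$, which again has no small positive solution.

Thus $\pi\ne\delta_0$ is a symmetric compound Poisson law on $\mathbb R$, and its Lévy measure has tail $cF+rF^2$. Appendix C shows that no such law satisfies (19). This proves tightness.

Passing to a subsequence, the $\pi_i$ converge to a solution $\pi$ of (5) at $\alpha_c$ and $\beta=\infty$. Two cases remain.

### B. A threshold fixed by the 2-clauses

Suppose that $c=1$. This case includes every $p\le2/5$.

By (12) and (13), $\varphi(\xi)/\xi$ stays bounded below as $\xi\downarrow0$. A symmetric law with finite mean has $\varphi=o(\xi)$, so $\mathbb E|h|=\infty$. Put $l(t)=\mathbb E(1-e^{-t|h|})$. Then $t=o(l(t))$ as $t\downarrow0$.

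Inequality (9) passes to the limit, with error $O(\|v\|_\infty^2)$. By monotone convergence it applies to $Q=e^{-t|x|}$ and $v=Q/w$. The autocorrelation of $Q$ is $t^{-1}(1+t|x|)e^{-t|x|}$, which is 1-Lipschitz. Hence
$$\|Q\|_2^2-\langle Q,K*\pi*Q\rangle=\frac{l(t)-tl'(t)}t+O(1).$$
Fix $r'<r$. For large $x$ we have $1-1/w\ge2r'F$, so
$$\int Q^2(1-1/w)\ge\frac{r'\,l(2t)}t-O(1).$$
Since $l(2t)\ge l(t)$, stability gives $tl'(t)/l(t)\le1-r'+o(1)$. Integrating, and letting $r'\uparrow r$,
$$l(t)\ge t^{1-r+o(1)}.\tag{20}$$

For $r>1$ this is absurd. For $r\le1$ we apply (11) to $\pi_i$, whose parameter $r_i$ is at most $r$.

- If $r<1$, take $\theta=2-r$. Then $2-2^{\theta-1}>r$, so $\mathbb Eh_*^\theta$ is bounded. Hence $F(x)=O(x^{-(1-r/2)})$.
- If $r=1$, take $\theta=1$. Then $\int\varphi^3\xi^{-2}$ is bounded. By (15) and Hölder's inequality, $F(x)=O(x^{-1/3})$.

In both cases $l(t)=O(t^a)$ for some $a>1-r$, which contradicts (20).

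### C. A threshold below the 2-clause limit

Suppose that $c<1$. By (8), $\pi$ has finite variance and $P(\pi_i)\to P(\pi)$. For each finite $\beta$,
$$f(\alpha_c,\beta)=\lim_i f(\alpha_i,\beta)\ge\lim_i f(\alpha_i,\beta_i)=P(\pi).$$
So $s(\alpha_c)\ge P(\pi)$. This contradicts the next lemma.

**Lemma 7.** *Let $c<1$ and $r>0$. If $s(\alpha)\ge P(\pi)$ for a solution of (5) at $\beta=\infty$ with finite mean, then $\alpha<\alpha_c$.*

The idea is that the formula contains small subformulas acting as strong but finite external fields. Convexity in their strength limits the number of nearly frozen variables, even after a few more clauses are added.

*Proof.* Fix a set $\mathcal R$ of $\rho N$ variables, with $\rho$ small. Call a 3-clause *pendant* if its first literal lies outside $\mathcal R$, and its other two variables are distinct, lie in $\mathcal R$, and occur in no other clause. Let $n_\ell$ count the pendant clauses with first literal $\ell$. For an integer $j$, put
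$$W(\sigma)=\sum_\ell\binom{n_\ell}j\mathbf 1\{\ell\text{ false}\}.$$
Attaching a pendant clause to $\ell$ multiplies its odds of being false by $1-z/4$. The number of isolated variables in $\mathcal R$ is $(\iota+o(1))N$, with $\iota=\rho e^{-2c-2r}$. The Mecke formula therefore gives
$$\frac{\mathbb E\langle W\rangle}N=\omega\,\mathbb E\,\eta\big(h_\ell+j\log(1-z/4)\big)+o(1),\qquad\omega=\frac{2(1-\rho)}{j!}\Big(\frac{\alpha_3\iota^2}2\Big)^j.\tag{21}$$
Here $\langle\cdot\rangle$ is the Gibbs average, and $h_\ell$ is the true field of a uniform literal outside $\mathcal R$. The formula holds uniformly over the interactions placed outside $\mathcal R$, provided they are independent of the clauses meeting $\mathcal R$.

*An upper bound.* Apply Lemma 3(b) with $G=\lambda W$. For small $\rho$ the clauses meeting $\mathcal R$ form a subcritical hypergraph, since the mean offspring matrix has spectral radius $O(\sqrt\rho)$. Component sizes have moments of all orders. As $N\to\infty$ and then $\beta\to\infty$, the bound divided by $N$ converges to a differentiable function $\Psi(\lambda)$, given by an average over finite trees.

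In these trees a literal has Poisson$(k\alpha_k/2)$ neighbours of length $k$, counting both genuine clauses and replacement factors. Cut the tree at depth $n$ and put independent fields of law $\pi$ there. By (5), all cavity fields then have law $\pi$. The trees are finite, so the same holds without the cut.

On a tree, the log partition function is the sum of the site terms of all variables, plus $(k-1)U_k$ for each genuine $k$-clause, evaluated on the cavity fields. Adding the constant from Lemma 3(b) gives $\Psi(0)=P(\pi)$. By (21),
$$\Psi'(0)=\omega\epsilon_j,\qquad\epsilon_j=\mathbb E_\pi\,\eta\big(h-j\log\tfrac43\big)\xrightarrow[j\to\infty]{}0.$$

*Adding clauses.* Add an independent formula of density $x\le t$. Give weight $e^{-b}$ to each of its violated clauses that avoids $\mathcal R$, and ignore the others. Let $\Phi(x,\lambda)$ be the finite-$N$ free entropy with the extra term $\lambda W$. Up to errors that vanish as $N\to\infty$ and then $\beta\to\infty$,
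$$\Phi(x,\lambda)\le\Psi(\lambda),\qquad\Phi(x,0)\ge s(\alpha)-bt\ge\Psi(0)-bt.$$
By convexity in $\lambda$, $\mathbb E\langle W\rangle/N\le[\Phi(x,\lambda)-\Phi(x,0)]/\lambda$. Given $j$ and $b$, choose $\lambda>0$ small, then $t$ small, and then $\beta$ and $N$ large. The expectation on the right of (21) is then at most $2\epsilon_j$. So for all $x\le t$,
$$\mathbb P\big(h_\ell>j\log\tfrac43\big)\le4\epsilon_j.$$

Each new clause lowers the log partition function by at most $\min(b,\log(1+e^{h_\ell}))$, where $\ell$ is its first literal. Thus
$$\Phi(0,0)-\Phi(t,0)\le t(j+1+4b\epsilon_j).$$
Let $H'$ count all violated new clauses, including the ignored ones. Convexity in $b$ gives, at $x=t$,
$$\mathbb E\langle H'\rangle\le\gamma tN,\qquad\gamma=3\rho+4\epsilon_j+\frac{j+1}b.$$
We can make $\gamma$ arbitrarily small by choosing $\rho$, $j$ and $b$ in turn. The Gibbs entropy is at most $N\log2$, so also $\mathbb E\langle H\rangle=O(N/\beta)$.

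By Markov's inequality, with probability at least $1/2$ some assignment has $H'\le4\gamma tN$ and $H=O(N/\beta)$. Apply Lemma 8 of Appendix D with these two budgets. For small $\gamma$ and large $\beta$, its right side is at most $tN/8$. With probability at least $1/4$, therefore, $T(0,0)>(\alpha-t/2)N$.

On this event a random formula of density $\alpha+t/2$ is satisfiable. By concentration $e(\alpha+t/2)=0$, and so $\alpha<\alpha_c$. ∎

### D. Distances between assignments

It remains to prove the last assertion of Theorem 1(b). Write assignments as $\pm1$ spins, with Gibbs mean vector $\mathbf m$ and covariance matrix $\mathbf C$. The variance of the overlap is $N^{-2}(\mathrm{tr}\,\mathbf C^2+2\mathbf m^T\mathbf C\mathbf m)$. So if $V_N$ is small, two randomly chosen spins are nearly independent. The same then holds for any fixed number of randomly chosen spins [17].

We use the scheme of [16]. The systems with $N+1$ and $N$ variables arise from a common system on $N$ variables, whose law is within $o(1)$ of the latter in total variation. The first is obtained by adding a variable with its clauses. The second is obtained by adding Poisson$((k-1)\alpha_k+o(1))$ clauses of each length $k$.

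At finite $\beta$ the increments of $\mathbb E\log\sum e^{-\beta H}$ are therefore bounded. Along any sequence with $V_N\to0$ they equal $\mathbb EP(\pi_N)+o(1)\ge f_{rs}-o(1)$, where $\pi_N$ is the empirical law of the fields. If the Cesàro means of $V_N$ had lower limit zero, summing the increments would give $f\ge f_{rs}$. This completes the proof of Theorem 1. ∎

## V. Discussion and conclusion

### A. The resulting picture

For $0<p\le2/5$ the 3-clauses do not move the threshold, and the unit clause algorithm succeeds with positive probability all the way up to it [4]. Replica symmetry nevertheless breaks before the threshold is reached. The phase found in [1] for 3-SAT thus does not end at $p=2/5$. Replica symmetry fails near the threshold for every $p>0$, in a window of width $\exp(-\Theta(p^{-1/2}))$ as $p\to0$.

### B. Perspectives

We have not shown that the RS densities form a single interval, nor determined how many steps of symmetry breaking are needed. The statement on distances is proved at low positive temperature, and not for the uniform measure on solutions. The equality in Theorem 2 concerns the entropy defined in (1).

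A heuristic optimization of the test function of Section III.B puts the instability at $\log(1/\varepsilon)\sim\pi^2/\sqrt{6p}$. It would be interesting to know whether this is the true onset.

## Appendix A: Interpolation bounds

Let $(v_\gamma)$ be Poisson–Dirichlet weights with parameter $m$. For each input and each $\gamma$, draw a field $h_\gamma$ from the law of that input. Put $\bar\alpha_k=\alpha_k(1-\rho)^kN$. For $0\le t\le1$, keep $G$ and the clauses meeting $\mathcal R$. Outside $\mathcal R$ use Poisson numbers of

- genuine $k$-clauses, with mean $t\bar\alpha_k$;
- factors $1-z\mathbf 1\{\ell\text{ false}\}\prod_{j<k}\eta(h_{j,\gamma})$, with mean $(1-t)k\bar\alpha_k$;
- factors $1-z\prod_{j\le k}\eta(h_{j,\gamma})$, with mean $t(k-1)\bar\alpha_k$.

Sum over $(\sigma,\gamma)$ with weights $v_\gamma$. The $t$-derivative of the expected logarithm is
$$-\sum_k\bar\alpha_k\sum_{n\ge1}\frac{z^n}n\,\mathbb E\big\langle x^k-kxy^{k-1}+(k-1)y^k\big\rangle\le0.$$
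Here $x\ge0$ is the fraction of literals outside $\mathcal R$ that are false in all of $n$ replicas, and $y=\mathbb E\prod_{a\le n}\eta(h_{\gamma_a})\ge0$.

Taking point masses as laws gives (b). For (a), take $\mathcal R=\emptyset$ and use $\mathbb E\log\sum_\gamma v_\gamma Z_\gamma=m^{-1}\log\mathbb EZ^m$, valid for independent copies $Z_\gamma$ of a positive variable $Z$.

The same expansion compares a system with two independent parts of sizes $N_1$ and $N_2$. Convexity of $x^k$ shows that the expected log partition function is superadditive. This gives the first limit in (1). The second follows by monotonicity, and the third on dividing by $\beta$ and letting $\beta\to\infty$.

## Appendix B: The stability kernels at large fields

Put $x=e^{-h}$ and $y=e^{-b}$. Then
$$u(h;b)=h+\log\frac{(1+x)(1+y)}{1+y+y/x},\qquad u'(h;b)=\frac1{(1+x)(1+y+y/x)}.$$
For $0<h<b$, both $|u-h|$ and $1-u'$ are $O(\epsilon)$, where $\epsilon=e^{-h}+e^{h-b}$. Also $J=K*\pi/6$ and $|J'|\le2J$.

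Restrict the left side of (10) to $h_i<b_i$. Its integrand is at least $J(\pm h_1\pm h_2)(1-C\epsilon_1-C\epsilon_2)$. The main part integrates to $\langle Q,K*\pi*Q\rangle/12$. In the term containing $\epsilon_1$, integrate $J$ over $h_2$ first, and treat $\epsilon_2$ symmetrically. This produces the error in (9).

For the right side, put $x_i=e^{-h_i}$. Then
$$\chi=\frac{x_1x_2(1+y)}{[y+(1+y)(x_1+x_2+x_1x_2)]^2}\le\kappa(h_1-h_2)\min\Big(1,\frac{x_1+x_2}y\Big).$$
So $\int\chi^2dh_2\le\min(1/6,\,Ce^{b-h_1})$. Use $2v(h_1)v(h_2)\le v(h_1)^2+v(h_2)^2$, with the first bound for $h_1<b$ and the second for $h_1\ge b$. The right side of (10) is at most $\frac1{12}\int_{\mathbb R}wv^2$, plus an error of the form in (9).

## Appendix C: Instability of the rescaled equation

Let $\pi\ne\delta_0$ be compound Poisson, with symmetric Lévy measure $\nu$ given by $\nu(x,\infty)=cF(x)+rF(x)^2$, where $r>0$. Assume (19), which extends to all even $v\ge0$ in $L^2$. We derive a contradiction.

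The Fourier transform of $\pi$ is positive, so convolution with $\pi$ defines a positive form. For even $Q\ge0$, apply (19) to $v=\pi*Q$, and use the Cauchy–Schwarz inequality for this form. We get
$$\int w\,(\pi*Q)^2\le\langle Q,\pi*Q\rangle.\tag{22}$$
Write $\pi=\sum_{n\ge0}P_n$, with $P_n=e^{-|\nu|}\nu^{*n}/n!$. Let $\pi'$ be the restriction of $\pi$ to $\mathbb R\setminus\{0\}$. Then
$$\mu:=\pi*\nu=\sum_n nP_n\ge\pi'.$$
Let $k_\delta$ be the uniform density on $[-\delta/2,\delta/2]$. We shall use $Q=\nu*k_\delta$, for which $v=\mu*k_\delta$.

*Case 1: $\pi'$ has an atom $a_0$.* Let $\bar w$ be the mean of the one-sided limits of $w$, so that $\nu\{a\}=\bar w(a)\pi'\{a\}$. Multiply (22) by $\delta$ and let $\delta\to0$. This gives
$$\sum_a\bar w(a)\mu\{a\}^2\le\sum_a\bar w(a)\pi'\{a\}\mu\{a\}.$$
But $\mu\ge\pi'$, with strict inequality at $2a_0$, which is an atom of $P_2$. This is a contradiction.

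*Case 2: $\pi'$ has no atoms.* Then $w$ is uniformly continuous and $\nu=w\pi'$. With $\gamma=F(0)$, the mass at zero is
$$\pi_0=1-2\gamma=e^{-2(c\gamma+r\gamma^2)}.$$

We first show that $\pi_0w(0)<1$. Put $M(x)=\pi(0,x]$. Taking $wv=\mathbf 1_{[-a,a]}$ in (19) gives
$$a\pi_0+\int_0^{2a}M\le\int_0^a\frac{dx}{w(0)-2rM(x)}.\tag{23}$$
Letting $a\to0$ shows that $\pi_0w(0)\le1$. Suppose that equality holds. If $M$ vanishes on a maximal interval $[0,a]$ with $a>0$, then (23) fails for that $a$. Otherwise expand (23) for small $a$, using $\int_0^{2a}M\ge2\int_0^aM$. This gives $r\pi_0^2\ge1$.

However, $\psi(y)=cy+ry^2+\frac12\log(1-2y)$ then satisfies $\psi(0)=\psi(\gamma)=\psi'(\gamma)=0$ and $\psi'''<0$. Taylor's formula at $\gamma$ gives $\psi''(\gamma)<0$, that is, $r\pi_0^2<1$. So $\pi_0w(0)=1-\tau$ for some $\tau>0$.

It follows that $P_1=\pi_0w\pi'\le(1-\tau)\pi'$, and so $\mu\ge2\pi'-P_1\ge(1+\tau)\pi'$. By uniform continuity of $w$, as $\delta\to0$,
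$$Q\le\frac{(w+o(1))\,v}{1+\tau}.$$
Inserting this in (22) gives $\int wv^2=o(\|v\|_2^2)$. Since $w$ is bounded,
$$\|v\|_2\le\|Q\|_2\le\|wv\|_2+o(\|v\|_2)=o(\|v\|_2),$$
which is impossible. ∎

## Appendix D: From few violated clauses to none

Carenini [14] proved that the threshold of pure $k$-SAT exists. The deletion argument of OpenAI, in Panchenko's presentation [15], identifies it with the zero energy threshold. We adapt that argument to allow subcritical 2-clauses, and a separate budget for a small group of clauses.

Give the clauses of a formula of density $\alpha$ independent uniform arrival times in $[0,\alpha N]$. Let $H_\tau$ count the violated ones among those present at time $\tau$. Let $H'$ count the violated clauses of an independent extra formula of density $t$. Call $\sigma$ *admissible* at time $\tau$ if
$$H_\tau(\sigma)+(H'(\sigma)-l)_+\le k.\tag{24}$$
Let $T=T(k,l)$ be the supremum of the times $\tau\le\alpha N$ at which some assignment is admissible, or 0 if there are none.

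**Lemma 8.** *Let $(1-p)(\alpha+t_0)<1$. Uniformly in $0\le t\le t_0$ and in the integers $k,l\ge0$,*
$$\mathbb E[T(k,l)-T(0,0)]\le C\big(N^{10/11}k^{1/11}+(tN)^{10/11}l^{1/11}\big).$$

*Proof.* Let $d=2$ if $p<1$, and $d=3$ if $p=1$. The *cost* of adding a clause is the resulting decrease of $T$. A literal is *frozen* if it is false in all admissible assignments. For $1\le L\le\alpha N$, let $Y$ be the fraction of literals frozen at time $T-L$, with $Y=0$ if $T\le L$.

*Step 1. A random 2-clause added at time 0 has cost above $L$ with probability $O(L^{-2/d})$.*

For this to happen, both its literals must be frozen at time $T-L$, and every admissible assignment must then have equality in (24). Consider the first time at which this equality holds and a fraction at least $y$ of the literals is frozen. The next $d$-clause made of those literals destroys admissibility. So the probability of surviving a further time $L$ is at most $e^{-Ly^d/C}$. Integrating against $2y\,dy$ proves the claim.

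The proof is unchanged if fixed clauses have already been added, or if up to half of the variables have been deleted.

*Step 2. $\mathbb EY=O(L^{-2/d})$.*

Explore the literals implied by a given literal $\ell$ through all 2-clauses of both formulas. The exploration is subcritical, so its size has bounded moments. Except with probability $O(1/N)$, it is consistent, it contains at most $N/2$ variables, and no 3-clause meets these variables twice.

Set the explored literals true. This satisfies every 2-clause that meets their variables. Deleting these variables and their clauses does not decrease $T$, and the remaining clauses are still Poisson.

The deleted 3-clauses leave $n$ independent uniform 2-clauses on the other variables, with $\mathbb En^2=O(1)$. Add them at time 0. Every admissible assignment of the resulting system extends to an admissible assignment of the original one with $\ell$ true. So if $\ell$ is frozen at time $T-L$, one of the $n$ additions has cost at least $L/n$. By Step 1 this has probability $O(\mathbb En^2\,L^{-2/d})$. The exceptional probability $O(1/N)$ is absorbed, because $L\le\alpha N$.

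*Step 3. With $y=L^{-0.96/(d+1)}$, we have $\mathbb P(Y\ge y)=O(L^{-2})$.*

Outside an exponentially small event there are $O(N)$ clauses. At the first time when a fraction $y$ of the literals is frozen, some frozen variable has degree at most $C/y$. Flipping it destroys admissibility. So every admissible assignment is within $C/y$ of equality in (24), and $C/y+1$ further clauses made of frozen literals leave none admissible.

The number of such clauses arriving in time $L$ is Poisson, with mean at least $Ly^d/C=L^{0.04}/(Cy)$. The claim follows from the Poisson lower tail.

*Step 4. Summing the increments.*

Add a random clause of either length, at any time or to the extra formula. It can have cost above $L$ only if all its literals are frozen at time $T-L$. By Steps 2 and 3, this has probability at most
$$\mathbb EY^d\le y^{d-1}\,\mathbb EY+O(L^{-2})=O(L^{-11/10}).$$
This last bound is trivial for $L<1$ and for $L>\alpha N$.

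Suppose that $T(k,l+1)-T(k,l)>L$. At some time beyond $T(k,l)+L$, an assignment is admissible for $(k,l+1)$ but not for $(k,l)$. It violates at least $l+1$ extra clauses. Removing any one of them raises $T(k,l)$ by more than $L$. By the Mecke formula,
$$(l+1)\,\mathbb P\big(T(k,l+1)-T(k,l)>L\big)\le C\,tN\,L^{-11/10}.$$
So the mean increment is at most $C(tN/(l+1))^{10/11}$. In the same way,
$$\mathbb E[T(k+1,0)-T(k,0)]\le C(N/(k+1))^{10/11}.$$
Summing over $l$ and then over $k$ proves the lemma. ∎

If $\alpha<\alpha_c$, some $k=o(N)$ gives $T(k,0)=\alpha N$ with high probability. Lemma 8 with $t=0$ then gives $T(0,0)=\alpha N-o(N)$ in probability. So at every density below $\alpha_c$ the formula is satisfiable with high probability.

Above $\alpha_c$, either $e(\alpha)>0$ or the 2-clauses have density greater than one [3]. In both cases the formula is unsatisfiable with high probability.
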